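# Arbitrarily weak weight asymmetry destroys consensus on the unit sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents on the unit sphere in $\mathbb R^d$, $d\ge3$, that repeatedly move to a normalized weighted sum of neighboring states. With symmetric weights, they reach consensus from almost every initial state on every connected graph. We show that in large networks this guarantee can be lost to arbitrarily small independent errors in the weights. The first result is an undirected graph of maximum degree three, with an open set of edge weights arbitrarily close to one, that has an attracting non-consensus fixed point. It keeps this property when it is attached to any other network. The second result concerns the giant cluster of bond percolation in a box of $\mathbb Z^3$, with weights drawn independently from $[1-\varepsilon,1+\varepsilon]$. For every $d\ge 3$ and arbitrarily small $\varepsilon>0$, the probability of consensus from a random initial state tends to zero as the box grows. With probability tending to one, there are also exponentially many attracting patterns of disagreement.

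## 1 Introduction

Agreement on a direction is a basic task in the coordination of vehicles, sensors and oscillators, and it leads to consensus problems on spheres [4]. On the circle, local averaging can become trapped in a twisted state. Higher-dimensional spheres behave better. Markdahl, Thunberg and Gonçalves [3] proved that for $d\ge3$ the gradient flow on $\mathbb S^{d-1}$ reaches consensus almost globally on every connected undirected graph. Thunberg and Sidorenko [1] obtained a counterpart for the discrete-time algorithm considered here. Both results require neighbors to give each other exactly equal weights.

Less is known without this symmetry. States that start in an open hemisphere still synchronize, see for example [5]. It is shown in [1] that on the circle, and on complete graphs, almost every weight matrix admits only consensus and antipodal fixed points. That paper also reports $10^8$ simulations with random graphs and weights, all ending in consensus.

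The closest earlier work is by Sidorenko and Thunberg [2]. For $d=2,3$ they found attracting rotating motions, using weights that are far from symmetric. For $d\ge3$ they showed that a bouquet of triangles has full-rank fixed points on an open set of weights, without asserting that these are stable.

Two questions remain. First, can the algorithm come to rest in stable disagreement for a set of weights of positive measure? There is reason to expect not. Equilibria of rotation-invariant, non-gradient systems typically begin to drift when perturbed [6], as mismatched rigid formations do [7]. Second, are failures confined to strongly asymmetric or specially chosen weights? In an implementation the graph is often undirected, and the weights are equal up to small independent errors.

We answer both questions for every $d\ge3$.

i) There is an undirected graph of maximum degree three, and an open set of edge weights within $\varepsilon$ of one, for which the algorithm has an attracting fixed point of full rank. If this graph is attached at one node to an arbitrary network, the attracting fixed point survives. No behavior of the other agents can drive the graph away from its formation (Theorem 1).

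ii) On the giant cluster of a diluted cubic lattice, independent weight errors of arbitrarily small size make the probability of consensus tend to zero, and they create exponentially many attracting patterns of disagreement (Theorem 2). If the errors are symmetric, the probability of consensus is one.

The construction uses flat subnetworks that can turn freely about the agents they are attached to. The triangles in [2] have this kind of freedom. We use such subnetworks as gyroscopes, which register any common rotation in the spirit of the internal model principle [8]. They are unstable on their own, but we show that purely attractive couplings can implement a controller that stabilizes them. Long paths with a slight bias, like the traps of a random walk in a random environment [10], then replace unequal weights by nearly equal ones. The last step is a rare-region argument of the type introduced by Griffiths [9].

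Sections 2 and 3 fix the notation and the algorithm. Section 4 gives a criterion for a fixed point to persist, and Section 5 constructs a stable equilibrium that meets it. Sections 6 and 7 contain contributions i) and ii). The longer proofs are in the appendix.

## 2 Preliminaries

A weight matrix for a directed graph $\mathcal G$ on $\{1,\dots,n\}$ is a non-negative matrix $A=[a_{ij}]$ whose off-diagonal entry $a_{ij}$ is positive exactly when $(i,j)$ is an edge. We then say that $i$ *listens to* $j$. The matrix is strictly diagonally dominant if $a_{ii}>\sum_{j\ne i}a_{ij}$ for all $i$. An undirected graph has both orientations of each edge, but its weight matrices need not be symmetric. In an open set of weights, the diagonal entries and both weights of every edge vary independently.

Throughout, $d\ge3$ and $m=d(d-1)/2$. The standard basis of $\mathbb R^d$ is $e_1,\dots,e_d$, and $P_y=I_d-yy^T$ for a unit vector $y$. The rank of a configuration $x\in(\mathbb S^{d-1})^n$ is the dimension of the span of its states. Its tangent space $\mathcal T=\prod_i x_i^\perp$ contains the space of infinitesimal rotations
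$$\mathcal Z=\{(\Omega x_1,\dots,\Omega x_n):\Omega^T=-\Omega\},$$
which has dimension $m$ if $x$ has rank $d$. A vector field is *equivariant* if it commutes with the common action of $\mathbb O(d)$ on all states. At a zero of such a field, the Jacobian vanishes on $\mathcal Z$.

A matrix is Hurwitz if all its eigenvalues have negative real parts. We use the following standard fact [12].

**Lemma 1.** *Let*
$$J_\eta=\begin{bmatrix}A_\eta&B_\eta\\ C_\eta/\eta&D_\eta/\eta\end{bmatrix},$$
*where $A_\eta,B_\eta,C_\eta,D_\eta$ converge as $\eta\downarrow0$ and $D_0$ is Hurwitz. Then one group of eigenvalues of $J_\eta$ converges, with multiplicities, to the spectrum of $A_0-B_0D_0^{-1}C_0$. The real parts of the others tend to $-\infty$.*

## 3 Consensus algorithm

For a strictly diagonally dominant weight matrix, the algorithm of [1] is
$$x_i(k+1)=f_i(x(k)),\qquad f_i(x)=\frac{\sum_j a_{ij}x_j}{\|\sum_j a_{ij}x_j\|}.\tag{1}$$

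### 3.1 Fixed points and the differential

At a fixed point,
$$(\mathcal Df(x)\xi)_i=\frac1{s_i}\sum_j a_{ij}P_{x_i}\xi_j,\qquad s_i=\sum_j a_{ij}x_i^Tx_j.\tag{2}$$
The fixed points are exactly the zeros of the equivariant field $F_i(x)=P_{x_i}f_i(x)$, whose Jacobian there is $\mathcal Df(x)-I$. Notions defined below for zeros are applied to fixed points through this field.

A fixed point is *attracting* if the fixed points near it form a manifold, of dimension $q$ say, and all but $q$ eigenvalues of $\mathcal Df(x)$ have modulus less than one. Such a point is Lyapunov stable, and every trajectory starting near it converges geometrically to a nearby fixed point [13].

### 3.2 An auxiliary protocol

For unit vectors $x,y$ at angle $\theta<\pi$, let $\log_xy=\frac{\theta}{\sin\theta}P_xy$, and let $\exp_x$ be the inverse of $\log_x$. We first work with the Riemannian consensus protocol [11]
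$$\dot x_i=F_i(x)=\sum_j w_{ij}\log_{x_i}x_j,\qquad w_{ij}\ge0,\tag{3}$$
which is defined when no agent listens to an antipodal one.

Tangent spaces along an arc are identified by parallel transport. A tangent vector then splits into a longitudinal part $\xi^\parallel$ and a transverse part $\xi^\perp$. The covariant derivative of $\log_xy$ in the direction $(\xi_x,\xi_y)$ is
$$(\xi_y^\parallel-\xi_x^\parallel)+\frac{\theta}{\sin\theta}\,(\xi_y^\perp-\cos\theta\,\xi_x^\perp).\tag{4}$$
This is invertible as a function of $\xi_y$, and it equals $\xi_y-\xi_x$ when $\theta=0$.

## 4 Persistence of fixed points

Let $x$ be a zero of a smooth equivariant field $F$, with Jacobian $J$. A *gyroscope* consists of two disjoint sets of agents, a *rotor* $B$ and a *mount* $M$ with $|M|=d-2$, such that:

- **(G1)** $F_B=(F_i)_{i\in B}$ depends only on the states in $B\cup M$.
- **(G2)** The states in $M$ are linearly independent, and those in $B\cup M$ span a hyperplane $E$.
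- **(G3)** The derivative of $F_B$ with respect to $x_B$, restricted to variations in $E$, is invertible.

Condition (G3) makes sense because equivariance under the reflection in $E$ forces $F_B$ to take values in $E$ when its arguments lie in $E$.

We say that $x$ is *locked by $q$ gyroscopes* if their rotors and mounts are pairwise disjoint and the eigenvalue $0$ of $J$ has algebraic multiplicity at most $q$. The agents outside the rotors form the *core*.

**Proposition 1.** *Let $F^\eta$ be a smooth finite-dimensional family of equivariant fields, and let $x$ be a zero of $F^0$ that is locked by $q$ gyroscopes. Suppose that every $F^\eta$ satisfies (G1). Then for small $\eta$ the field $F^\eta$ has a zero $x^\eta$, depending smoothly on $\eta$ with $x^0=x$, that is locked by the same gyroscopes. Moreover:*

*i) the zeros near $x^\eta$ form a manifold of dimension $q$, and $0$ is a semisimple eigenvalue of the Jacobian of multiplicity $q$;*

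*ii) the range of the Jacobian contains every tangent vector supported on the core.*

**Proof:** Consider one gyroscope. The hyperplanes containing $d-2$ independent vectors are parametrized by an angle $\phi$. By (G3) and the implicit function theorem, for $(x_M,\phi,\eta)$ near its initial value, the equation $F_B^\eta=0$ has a locally unique solution $x_B$ in that hyperplane. Changing $\phi$ rotates this solution about the span of the mount, with non-zero speed by (G2).

Do this for every gyroscope. For fixed $\eta$, the core states and the $q$ angles then parametrize an immersed manifold on which all rotor equations hold. Let $\Psi$ be the restriction of the core components of $F^\eta$ to this manifold.

At the initial point, the kernel of $\mathcal D\Psi$ embeds in $\ker J$, so its dimension is at most $q$. There are $q$ more unknowns than equations, hence $\mathcal D\Psi$ is onto. Surjectivity persists for small $\eta$. It gives ii), and it gives a $q$-dimensional manifold of zeros that varies smoothly with $\eta$.

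Conditions (G2) and (G3) persist along this manifold, and the multiplicity of the eigenvalue $0$ cannot increase locally. The tangent space of the manifold lies in the kernel of the Jacobian, so $0$ is semisimple of multiplicity $q$. Since the Jacobian has corank $q$, there are no other zeros nearby. ∎

For $d=2$ the mount would be empty, which strong connectivity forbids. On a complete graph, a configuration of full rank has no gyroscope. These are the two cases covered by the measure-zero theorem of [1].

## 5 General weight matrices

This section constructs a stable locked zero of (3), with no restriction on the sizes of the weights. We first show that attraction alone can produce any linear feedback that is blind to common rotations.

Fix a configuration $x$ whose states include $\pm e_1,\dots,\pm e_d$. For $0<t<1$ and $u\ne-v$, let $[u,v]_t=\exp_u(t\log_uv)$. A *signal* is a map from a neighborhood of $x$ to $\mathbb S^{d-1}$ that is obtained from the individual states by finitely many such interpolations.

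**Lemma 2.** *For every agent $i$ and every linear map $K_i:\mathcal T\to x_i^\perp$ that vanishes on $\mathcal Z$, there is a signal whose value at $x$ is $x_i$ and whose derivative at $x$ is $\xi\mapsto\xi_i+K_i\xi$.*

**Proof:** Let $\mathcal S_y$ be the set of derivatives at $x$ of the signals with value $y$. It is non-empty, because every $y$ can be reached from the points $\pm e_j$. It is convex, because signals with equal values can be interpolated. By equivariance it lies in the affine space of linear maps $\Lambda:\mathcal T\to y^\perp$ with $\Lambda(\Omega x)=\Omega y$ for all skew $\Omega$. We show that it equals this space.

Let $\mathcal R_y$ be the recession cone of the closure of $\mathcal S_y$. This closed convex cone consists of the limits of sequences $\epsilon_k\Lambda_k$ with $\Lambda_k\in\mathcal S_y$ and $\epsilon_k\downarrow0$ [14, Section 8]. If $u$ and $v$ are at angle $\theta$, the derivative of $y=[u,v]_t$ is
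$$\xi_y^\parallel=(1-t)\xi_u^\parallel+t\xi_v^\parallel,\qquad 
\xi_y^\perp=\frac{\sin((1-t)\theta)\,\xi_u^\perp+\sin(t\theta)\,\xi_v^\perp}{\sin\theta}.\tag{5}$$

Take unit vectors $u\perp y$, and let $\Pi$ be the orthogonal projection onto $\{u,y\}^\perp$. Choose any signals with values $u$, $-u$ and $y$. Form $v=[-u,y]_s$, and then $[u,v]_t$ with $t$ chosen so that the value is $y$. Multiplying (5) by $\sin\theta$ and letting $s\to0$ gives
$$\Pi(\Lambda_u+\Lambda_{-u})\in\mathcal R_y\qquad\text{for all }\Lambda_u\in\mathcal S_u,\ \Lambda_{-u}\in\mathcal S_{-u}.\tag{6}$$
Scaling (6) and taking limits shows that $\Pi\mathcal R_u\subset\mathcal R_y$. Exchanging $u$ and $y$ then gives $\Pi\mathcal R_u\subset\mathcal R_u$.

Thus $\mathcal R_u$ is invariant under the projection onto any hyperplane of $u^\perp$, and hence onto any line of $u^\perp$. Since $\dim u^\perp\ge2$, any two unit vectors $e,e'\in u^\perp$ are joined by a chain of unit vectors with positive consecutive inner products. The product of the corresponding line projections is a positive multiple of $e'e^T$. So $\mathcal R_u$ is invariant under all linear maps of $u^\perp$. This means that $\mathcal R_u=u^\perp\otimes\mathcal E_u$ for a linear space $\mathcal E_u$ of functionals on $\mathcal T$.

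As $\Pi\neq0$, we have $\mathcal E_u=\mathcal E_y$ whenever $u\perp y$. Any two unit vectors are orthogonal to a common third one, so $\mathcal E_u=\mathcal E$ does not depend on $u$.

Suppose that $\mathcal E$ annihilates $\xi$. Using (6) for all $y\perp u$ gives $\Lambda_u\xi=-\Lambda_{-u}\xi$. Hence $V(u)=\Lambda_u\xi$ is independent of the choice of $\Lambda_u$, and $V(x_i)=\xi_i$. By (5), the longitudinal component of $V$ along a great circle is locally affine, and therefore constant. This says that
$$v^TV(u)+u^TV(v)=0\quad\text{for all }u,v.$$
Taking $v=e_j$ shows that $V$ is linear, and then that it is skew. Thus $\xi\in\mathcal Z$.

It follows that $\mathcal R_y$ contains every linear map into $y^\perp$ that vanishes on $\mathcal Z$. So $\mathcal S_y$ is dense in the affine space above. A dense convex subset of a finite-dimensional affine space is the whole space. ∎

**Proposition 2.** *There are a connected undirected graph $\mathcal H_0$ of maximum degree three, positive weights $w_{ij}$ on its edges, and a zero of (3) with the following properties.*

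*i) It has rank $d$, and two agents $i_+,i_-$ have states with negative inner product.*

*ii) It is locked by $m$ gyroscopes, and some core agent $y_0$ is a leaf of $\mathcal H_0$.*

*iii) The non-zero eigenvalues of its Jacobian have negative real parts.*

**Proof:** See Appendix A.1. ∎

## 6 Nearly symmetric weight matrices

We return to Algorithm (1). Fix $0<\varepsilon\le1/10$ and a self-weight $\alpha\ge10$, and put
$$\rho=1+\varepsilon,\qquad \beta_-=\frac{2\rho}{1+\rho},\qquad\beta_+=\frac{2}{1+\rho}.$$
Both $\beta_\pm$ lie in $(1-\varepsilon,1+\varepsilon)$. A *tail* is a path $y_0,y_1,y_2,\dots$ in which each intermediate agent $y_l$ has self-weight $\alpha$, weight $\beta_-$ on $y_{l-1}$, and weight $\beta_+$ on $y_{l+1}$. We also write $y_l$ for the state of this agent.

### 6.1 Replacing edges by paths

Let $L$ be a large integer and $T_0=6L$. Form a graph $\mathcal H'$ by replacing each edge of $\mathcal H_0$ with a path of any length between $3L$ and $L^2$, and attaching tail agents $y_1,\dots,y_{T_0}$ at the leaf $y_0$. The next tail state is treated as an external input, $y_{T_0+1}=\exp_{y_{T_0}}(u)$. For $u=0$ this is an instance of (1) in which $y_{T_0}$ has self-weight $\alpha+\beta_+$.

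At a fixed point where the tail states coincide, write the linearization as $\xi\mapsto\mathsf A\xi+\mathsf Bu$, and let $\mathsf C\xi=\xi_{y_1}-\xi_{y_0}$.

**Proposition 3.** *For large $L$, there are edge weights in $(1-\varepsilon,1+\varepsilon)$ for which $\mathcal H'$, with self-weights $\alpha$ and $u=0$, has a fixed point $x^*$ with the following properties.*

*i) It extends the zero of Proposition 2, and its tail states equal $y_0$. It is locked by $m$ gyroscopes, with the tail in the core.*

*ii) The spectral radius of $\mathsf A$ on $\mathcal N=\operatorname{range}(\mathsf A-I)$ is less than one.*

*iii) $\sum_{k\ge0}\|\mathsf C\mathsf A^k\mathsf B\|<1/4$.*

**Proof:** See Appendix A.2. ∎

By Proposition 1, $\mathcal T=\mathcal Z\oplus\mathcal N$ and $\mathsf B$ takes values in $\mathcal N$.

### 6.2 Attenuation along a tail

A long tail also attenuates large disturbances. Define
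$$r_0=1,\qquad v_1=\frac{\rho-1}2,\qquad \rho\, r_j=r_{j-1}+v_j,\qquad v_{j+1}=\frac{v_j}{1+r_j^2}.\tag{7}$$
For a tail $y_0,\dots,y_T$, let $\theta_l$ be the angle between $y_{l-1}$ and $y_l$, and let $\bar\theta_l=\arcsin r_{T-l}$.

**Lemma 3.** *The sequence $r_j$ decreases to zero, and $r_j^{1/j}\to1$. If $\theta_l\le\bar\theta_l$ for $1\le l\le T-1$, then after one iteration $\theta_l<\bar\theta_l$ for $2\le l\le T-1$, whatever the state $y_T$ is.*

**Proof:** See Appendix A.3. ∎

### 6.3 Main result

Let $\mathcal H$ be an undirected graph with a distinguished leaf, the *root*. Its other nodes are called *inner*. A *pendant copy* of $\mathcal H$ in $\mathcal G$ is a subgraph isomorphic to $\mathcal H$ whose inner nodes have no further edges in $\mathcal G$. The weights and the state of the copy are the rows of $A$ and the states that belong to its inner nodes.

**Theorem 1.** *Let $d\ge3$, $0<\varepsilon\le1/10$ and $\alpha\ge10$. There exist*

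- *a finite connected subgraph $\mathcal H$ of the lattice $\mathbb Z^3$, of maximum degree three, with two marked inner nodes $i_\pm$ and with the root as its unique highest point,*
- *an open neighborhood $\mathcal W$ of a choice of weights for $\mathcal H$ with self-weights $\alpha$ and edge weights in $(1-\varepsilon,1+\varepsilon)$,*
- *a non-empty open set $\mathcal O$ of states of $\mathcal H$,*

*such that the following holds for Algorithm (1) on every strongly connected graph, with every strictly diagonally dominant weight matrix.*

*i) If a pendant copy of $\mathcal H$ has weights in $\mathcal W$ and starts in $\mathcal O$, then $x_{i_+}(k)^Tx_{i_-}(k)<0$ for all $k$, whatever the other initial states are.*

*ii) Given $K\ge1$ disjoint pendant copies with weights in $\mathcal W$, there is an attracting fixed point of rank $d$ at which $x_{i_+}^Tx_{i_-}<0$ in each of these copies and all agents outside them agree. The fixed points near it form a manifold of dimension $Km$.*

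**Proof:** Since its degrees are at most three, $\mathcal H_0$ can be drawn in $\mathbb Z^3$ with internally disjoint lattice paths as edges, and with $y_0$ as the unique highest point. Dilate the drawing by $3L$. For large $L$, the path lengths lie between $3L$ and $L^2$ and Proposition 3 applies. Fix such an $L$. The graph $\mathcal H$ is obtained by adding a vertical tail $y_0,\dots,y_T$ with root $y_T$, where $T>T_0+1$ is chosen below.

By Proposition 1, $x^*$ persists for all weights of $\mathcal H'$ in a neighborhood $\mathcal W'$. The tail states still coincide, as the fixed point equations show when read from the end of the tail. After shrinking $\mathcal W'$, properties ii) and iii) of Proposition 3 hold uniformly on it, and $\sum_k\|\mathsf A^k\mathsf B\|\le C_0$. None of this depends on $T$.

*Proof of i).* A state of $\mathcal H'$ near the $\mathbb O(d)$-orbit of $x^*$ can be written uniquely as $Q\exp_{x^*}(\zeta)$, with $Q\in\mathbb O(d)$ and small $\zeta\in\mathcal N$. Express the input in the same moving frame, which does not change its norm. Equivariance gives
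$$\zeta(k+1)=\mathsf A\zeta(k)+\mathsf Bu(k)+O(\|\zeta(k)\|^2+\|u(k)\|^2),$$
and $\theta_1=\|\mathsf C\zeta\|+O(\|\zeta\|^2)$. By variation of constants and Proposition 3, there are $c_1,C_1>0$ such that the following holds for all small $\bar u$, uniformly on $\mathcal W'$. If $\|\zeta(0)\|\le c_1\bar u$ and $\|u(j)\|\le\bar u$ for all $j<k$, then
$$\|\zeta(k)\|\le C_1\bar u,\qquad\theta_1(k)\le\bar u/3.\tag{8}$$

Since $r_j^{1/j}\to1$, there are arbitrarily large $T$ with $r_{T-1}>\frac12r_{T-1-T_0}$. Choose one so large that $\bar u:=\bar\theta_{T_0+1}$ is small enough for (8), that $\bar\theta_1\ge\bar u/3$, and that $\|\zeta\|\le C_1\bar u$ implies $x_{i_+}^Tx_{i_-}<0$. We also require
$$8C_0\,\rho^{T_0+1-T}<1.\tag{9}$$

The conclusion of Lemma 3 is a strict inequality on a compact set, so it holds for nearby tail weights too. Choose $\mathcal W$ and $\mathcal O$ so small that this is the case, and that initially $\|\zeta\|\le c_1\bar u$ and $\theta_l\le\bar\theta_l$ for all $l<T$.

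Suppose the bounds $\theta_l\le\bar\theta_l$, $l<T$, hold up to time $k$. Lemma 3 gives them at time $k+1$ for $l\ge2$. Since $\|u\|=\theta_{T_0+1}$, estimate (8) gives the bound for $l=1$. By induction they hold at all times, and so does (8). This proves i).

*Proof of ii).* Put the part $\mathcal H'$ of each copy at its fixed point, rotated so that its tail is at $e_1$. Put all other agents at $e_1$. This is a fixed point of rank $d$.

Consider the tangent vectors whose restriction to each $\mathcal H'$ lies in $\mathcal N$. They form a $\mathcal Df$-invariant subspace of codimension $Km$. Let $\xi$ be a complex vector in this subspace with $\mathcal Df\,\xi=z\xi$ and $|z|\ge1$. We show that $\xi=0$.

In each copy put $b_l=\xi_{y_l}-\xi_{y_{l-1}}$ and $u=b_{T_0+1}$. Let $U$ be the largest value of $\|u\|$ over the copies. On $\mathcal H'$ we have $\xi=\sum_{k\ge0}z^{-k-1}\mathsf A^k\mathsf Bu$. Hence $\|b_1\|\le U/4$ and $\|\xi_{y_0}\|\le C_0U$.

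For the agents $y_1,\dots,y_T$, and for those outside the copies, (2) is a convex combination. The maximum principle and strong connectivity bound their variations by $C_0U$. Thus $\|b_T\|\le2C_0U$.

For the unperturbed tail and $2\le l\le T-1$,
$$(\alpha+2)z\,b_l=\beta_-b_{l-1}+\alpha b_l+\beta_+b_{l+1},$$
so $2\|b_l\|\le\beta_-\|b_{l-1}\|+\beta_+\|b_{l+1}\|$. The sequences $1$ and $\rho^l$ satisfy this with equality. By comparison,
$$\|u\|\le\|b_1\|+\rho^{T_0+1-T}\|b_T\|.$$
The comparison inverts a nonsingular M-matrix that depends continuously on the tail weights. After shrinking $\mathcal W$, the same bound therefore holds with an extra factor $2$. We obtain
$$U\le U/2+4C_0\,\rho^{T_0+1-T}U.$$
By (9), $U=0$, and so $\xi=0$.

Thus all but at most $Km$ eigenvalues lie in the open unit disk. The fixed point is locked by the $Km$ gyroscopes of the copies, and Proposition 1 completes the proof. ∎

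Taking $\mathcal G=\mathcal H$ gives an open set of nearly unit weights with a non-consensus fixed point that is exponentially stable modulo rotations. This also holds for the continuous-time protocol $\dot x_i=P_{x_i}\sum_j\tilde a_{ij}x_j$ of [3]. Indeed, with $\tilde a_{ij}=\alpha a_{ij}/s_i$ its Jacobian is $\alpha(\mathcal Df-I)$, so Proposition 1 applies. For large $\alpha$, these edge weights are within $2\varepsilon$ of one.

## 7 Random weight matrices

Keep each edge of the box $\{1,\dots,N\}^3$ independently with probability $p$, where $p_c<p<1$ and $p_c$ is the bond percolation threshold of $\mathbb Z^3$. Let $\mathcal G_N$ be the largest component and $n$ its number of nodes. We use the following known fact [16]. For every $p>p_c$ there is $\vartheta>0$ such that $n\ge\vartheta N^3$ with probability tending to one, and the second largest component has size $o(N^3)$ in probability.

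Let $a_{ii}=\alpha$ and draw the edge weights uniformly from $[1-\varepsilon,1+\varepsilon]$. Draw the initial states independently and uniformly from $\mathbb S^{d-1}$. The condition $a_{ii}>\sqrt2\sum_{j\ne i}a_{ij}$ of [1] then always holds.

If we impose $a_{ij}=a_{ji}$, consensus is reached with probability one for every $N$. Indeed, the ascent inequality in [1, Section 5.1] and the Łojasiewicz argument [18] make every trajectory converge, and [1, Theorem 1] identifies the limit almost surely. Independent weights give the opposite conclusion.

**Theorem 2.** *Let $d\ge3$, $0<\varepsilon\le1/10$, $\alpha\ge10$ and $p_c<p<1$. Let the weights $a_{ij}$ be independent over all ordered pairs of neighbors. There is $c_0>0$ such that, with probability tending to one as $N\to\infty$, the graph $\mathcal G_N$ contains at least $c_0n$ disjoint pairs of agents with the following properties.*

*i) The states of each pair have negative inner product at every iteration. In particular, the probability of consensus tends to zero.*

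*ii) For every non-empty set of these pairs, there is an attracting fixed point of rank $d$ at which the chosen pairs have negative inner products and the other pairs agree.*

**Proof:** Choose a cube that contains $\mathcal H$, with the root on its top face and all inner nodes in its interior. Call an edge configuration in this cube *special* if the edges present are exactly those on the surface and those of $\mathcal H$. Pack the box with node-disjoint translates of the cube, leaving $O(N^2)$ nodes uncovered.

Fix $p'\in(p_c,p)$. Write the percolation law in one cube as a mixture of the special configuration, with weight $q_0>0$, and a remaining law $\pi$. There are finitely many increasing events in the cube, and every non-trivial one is strictly more likely under $p$ than under $p'$. For small $q_0$, therefore, $\pi$ stochastically dominates percolation with parameter $p'$.

Sample the graph in two stages. First use $\pi$ in every cube, and parameter $p$ on the remaining edges. With probability tending to one there is a component of size at least $\vartheta(p')N^3$. It meets the surfaces of a positive fraction of the cubes.

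Next, overwrite each cube with the special configuration, independently with probability $q_0$. The resulting graph has the correct law. Surface nodes that were connected remain connected, because the surface of a special cube is connected. By the law of large numbers, one component now contains at least a constant times $N^3$ disjoint pendant copies of $\mathcal H$. With probability tending to one, this component is $\mathcal G_N$.

Given the graph, each copy has weights in $\mathcal W$ and initial state in $\mathcal O$ with a fixed positive probability, independently of the other copies. So at least $c_0n$ copies do, with probability tending to one. Apply Theorem 1 to their pairs $(i_+,i_-)$. ∎

## 8 Conclusions

For $d\ge3$, almost-global consensus on the sphere has no tolerance to weight asymmetry that is uniform in the size of the network, even among undirected graphs of maximum degree three. The failure can be a stable state of rest that survives all small changes of the weights. On large diluted cubic lattices it is typical: independent weight errors, which remove the non-trivial fixed points in the cases treated in [1], create exponentially many stable ones.

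The graph $\mathcal H$ is very large and $c_0$ is very small, and we have not estimated either. The results therefore do not conflict with the simulations in [1]. Planar graphs and the undiluted lattice are not covered by our construction.

## A Proofs

### A.1 Proof of Proposition 2

Call a zero *good* if it has rank $d$, is locked by $m$ gyroscopes, and the non-zero eigenvalues of its Jacobian have negative real parts. At rank $d$, the space $\mathcal Z$ supplies $m$ zero eigenvalues. For the spectral conditions, it therefore suffices to place all but $m$ eigenvalues in the open left half-plane.

**Step 1: the gyroscopes.** For each pair $1\le r<s\le d$, place $d$ new agents at the vertices $a,b,p_1,\dots,p_{d-2}$ of a regular simplex inscribed in the unit sphere of $E=e_s^\perp$, with $a-b$ parallel to $e_r$. The rotor is $\{a,b\}$ and the mount is $\{p_1,\dots,p_{d-2}\}$.

Each of $a$ and $b$ listens with weight one to the other $d-1$ vertices. The agent $p_1$ listens with weight one to $a$ and to a further agent at $\exp_{p_1}(-\log_{p_1}a)$. Finally, add $2d$ agents at $\pm e_j$, and let $i_\pm$ be those at $\pm e_1$. There are no other weights so far. This configuration is a zero of (3). Let $J$ be its Jacobian.

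The simplex edges have angle $\theta$ with $c=\cos\theta=-1/(d-1)$. Put $\gamma=\theta/\sin\theta>1$ and $\kappa=1-\gamma c>0$. The vertices $y$ satisfy $\sum yy^T=(1-c)\Pi_E$, where $\Pi_E$ is the projection onto $E$. By (4), the rotor block of $J$ is
$$(J_B\xi)_a=\gamma(\xi_a+P_a\xi_b)-\frac{\kappa}{1+c}\Pi_E\xi_a-\frac{\kappa}{1-c^2}(a^T\xi_b)P_ab,$$
and likewise with $a$ and $b$ exchanged. This block is symmetric, with the following complete list of eigenvectors.

| $(\xi_a,\xi_b)$ | eigenvalue for $+$ | eigenvalue for $-$ |
|---|---|---|
| $(e_s,\pm e_s)$ | $2\gamma$ | $0$ |
| $(v,\pm v)$, $v\in E\cap\{a,b\}^\perp$ | $\frac{\gamma(2+3c)-1}{1+c}$ | $-\frac{\kappa}{1+c}$ |
| $(P_ab,\pm P_ba)$ | $\frac{\gamma(1+2c)-2-c}{1+c}$ | $\frac{\gamma(1+2c)+c}{1+c}$ |

The second row occurs only for $d\ge4$. Then $c\ge-1/3$, and both of its entries are non-zero. The eigenvalue of $(P_ab,P_ba)$ is negative, because $\gamma(1+c)=\theta\cot(\theta/2)<2$ and $\gamma c<c$. The last entry is $-1$ for $d=3$ and positive for $d\ge4$. So (G1)–(G3) hold.

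Let $\lambda_{rs}(\xi)=e_s^T(\xi_a-\xi_b)$. The $e_s$-components of $(J\xi)_a$ and $(J\xi)_b$ both equal $\gamma\, e_s^T(\xi_a+\xi_b+\sum_j\xi_{p_j})$, so $\lambda_{rs}J=0$. Also, $\lambda_{rs}(\Omega x)$ is a non-zero multiple of $\Omega_{sr}$. Hence $\mathcal T=\mathcal Z\oplus\mathcal T_0$, where $\mathcal T_0$ is the common kernel of the $\lambda_{rs}$. The space $\mathcal T_0$ contains the range of $J$ and all vectors supported on the core.

**Step 2: a linear controller.** Consider the system $\dot\xi=J\xi+u$ on $\mathcal T_0$. The input $u$ is an arbitrary vector supported on the core. The output is the core part of $\xi$ modulo infinitesimal rotations. We apply the Hautus tests.

*Observability.* Suppose that $J\xi=z\xi$ and the output vanishes. Then $\xi=\Omega x+\zeta$ with $\zeta$ supported on the rotors. The agents at $\pm e_j$ listen to nobody, so $z\Omega=0$ and $J\zeta=z\zeta$. By the invertibility in (4), the row of $p_1$ gives $\zeta_a=0$, and then the row of $a$ gives $\zeta_b=0$. Thus $\xi\in\mathcal Z\cap\mathcal T_0=\{0\}$.

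*Stabilizability.* Let $\varphi$ be a left eigenvector on $\mathcal T_0$, with eigenvalue $z$, that annihilates all inputs. Extend it by zero on $\mathcal Z$. Then $\varphi J=z\varphi$, and $\varphi$ is supported on the rotors. Since the gyroscopes are disjoint, the part $\varphi'$ on each rotor satisfies $\varphi'J=z\varphi'$.

If $z=0$, the table shows that $\varphi$ is a combination of the $\lambda_{rs}$. It then vanishes on $\mathcal T_0$, a contradiction. If $z\ne0$, each $\varphi'$ annihilates $\mathcal Z$, and hence every variation of $(a,b)$ that preserves $a^Tb$. So $\varphi'$ is a multiple of $(P_ab,P_ba)$, and $z<0$.

A stabilizable and observable linear system has a dynamic output feedback with a Hurwitz closed loop [15]. Add decoupled stable modes to this controller until its dimension is a multiple of $d-1$. Store its state as the differences $\xi_j-\xi_{i_+}$, for new core agents $j$ placed at $e_1$. The required velocity of such an agent is the input of $i_+$ plus the derivative of the stored state.

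The closed loop on the enlarged tangent space now has the form $\dot\xi_i=(J\xi)_i+K_i\xi$. Here $K_i=0$ on the rotors, and each $K_i$ depends only on the core and vanishes on rotations. All but $m$ of the eigenvalues have negative real parts.

**Step 3: implementing the controller.** Apply Lemma 2 to the core, once for each $K_i$. For every interpolation $[u,v]_t$ in the resulting signals, add an agent at that point, listening to $u$ and $v$ with weights $(1-t)/\eta$ and $t/\eta$. This agent is at equilibrium. By (4), $\eta$ times its diagonal Jacobian block has the eigenvalues
$$-1\qquad\text{and}\qquad-\frac{t(1-t)\,\theta\sin\theta}{\sin(t\theta)\sin((1-t)\theta)}<0,$$
where $\theta<\pi$ is now the angle between $u$ and $v$. The new agents are ordered acyclically, so their joint block is Hurwitz.

Let each earlier core agent $i$ also listen, with weight one, to the agent carrying its signal. Eliminating the new agents from the linearization replaces their variations by the derivatives of their signals. This adds exactly $K_i\xi$ to row $i$. By Lemma 1, the zero is good for small $\eta$.

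**Step 4: an undirected graph.** Add small positive weights between all non-antipodal pairs of core agents. Also let each mount agent listen with a small weight to both agents of its rotor. This preserves (G1), so a good zero persists by Proposition 1. The graph is now undirected and connected.

**Step 5: degree three.** To *split* an agent $i$, move some of its edges to a new agent $i'$. Double the weights with which $i$ and $i'$ listen along the old edges, and join $i$ and $i'$ with weight $1/\eta$ in both directions. If $i$ is in a rotor, $i'$ joins that rotor. Otherwise $i'$ joins the core. If $i$ is in a mount, its two rotor edges stay at $i$.

Write $F_i=F'+F''$ for the contributions of the kept and the moved edges. The equilibrium equation of $i$ is solved by $x_{i'}=\exp_{x_i}(-2\eta F')$. The equation of $i'$, transported to $x_i$, becomes $F'+F''=0$ with $F''$ evaluated at $x_{i'}$. Substituting $x_{i'}$ everywhere gives a smooth equivariant family $F^\eta$ on the old agents, with $F^0=F$, that satisfies (G1). Proposition 1 provides a zero, and (G2) holds for the enlarged rotor.

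The new edge has length $O(\eta)$. By (4), it contributes $\pm\eta^{-1}(\xi_{i'}-\xi_i)+O(\eta)$ to the two rows. In the variables $\frac12(\xi_i+\xi_{i'})$ and $\xi_{i'}-\xi_i$, Lemma 1 applies with $C_0=0$, $D_0=-2I$, and $A_0$ equal to the old Jacobian. The same computation, restricted to rotor variations in $E$, verifies (G3). So the new zero is good for small $\eta$.

First create a leaf $y_0$ by splitting a core agent without moving any edge. Then repeatedly split agents of degree at least four, keeping two edges at $i$. This ends with maximum degree three. All displacements can be made arbitrarily small, so $i_+$ and $i_-$ keep a negative inner product. ∎

### A.2 Proof of Proposition 3

We call the nodes of $\mathcal H_0$ *junctions*. Let $J$ be the Jacobian from Proposition 2, and put $\delta=\rho^{-L}$. Constants $C$ do not depend on $L$, and $o(1)$ refers to $L\to\infty$.

**Step 1: a reference walk.** Consider the walk on the integers that steps down, stays, or steps up with probabilities proportional to $\beta_-$, $\alpha$, $\beta_+$. Let $\tau$ be its hitting time of $0$ from $1$, which has an exponential tail. If $n_i$ is the degree of junction $i$ in $\mathcal H'$, define
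$$\chi(z)=\mathbb E\sum_{k=1}^{\tau}z^{-k},\qquad\mu_i(z)=\alpha+n_i+n_i\chi(z).$$
These functions are holomorphic near $\{|z|\ge1\}\cup\{\infty\}$, and
$$(z-1)\mu_i(z)=(\alpha+n_i)z-\alpha-n_i\mathbb Ez^{-\tau}.$$
The right side does not vanish for $|z|\ge1$, $z\ne1$. Also, $\mu_i(1)$ and $\mu_i(\infty)$ are positive. Hence, for large $L$, $|\mu_i|$ is bounded away from zero on $|z|\ge1-\delta$. Let $\mu(z)$ be the block diagonal matrix with blocks $\mu_i(z)I$.

**Step 2: the weights.** Consider an edge $ij$ of $\mathcal H_0$, with angle $\theta<\pi$, that is replaced by a path with nodes $0,\dots,\ell$. For $1\le l\le\ell$, put
$$\sigma_l=\min\{\delta\mu_i(1)w_{ij}\rho^{l-1},\ \delta\mu_j(1)w_{ji}\rho^{\ell-l},\ h\},\qquad\theta_l=\arcsin(\theta\sigma_l).$$
Choose $h$ so that $\sum_l\theta_l/\theta=1$, reading $\theta_l/\theta$ as $\sigma_l$ if $\theta=0$. Since $3L\le\ell\le L^2$, such an $h$ exists for large $L$, with $1/(2L^2)\le h\le2/L$. The sequence $\sigma_l$ is unimodal. It is exactly geometric on the first and on the last $\lceil L/2\rceil+1$ edges.

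Place the nodes along the arc from $x_i$ to $x_j$, at successive angles $\theta_l$. Let the intermediate node $l$ listen to nodes $l-1$ and $l+1$ with weights
$$\frac{2\sigma_{l+1}}{\sigma_l+\sigma_{l+1}}\qquad\text{and}\qquad\frac{2\sigma_l}{\sigma_l+\sigma_{l+1}},$$
respectively. These lie in $[\beta_+,\beta_-]$. Junctions listen to all their neighbors with weight one. Put the tail at $y_0$.

The tangential pulls on an intermediate node cancel. The pulls on junction $i$ sum to $\delta\mu_i(1)\sum_jw_{ij}\log_{x_i}x_j=0$. So this configuration $x^*$ is a fixed point.

**Step 3: eliminating the paths.** Along a path, (2) decouples into a longitudinal scalar recursion and identical transverse ones.

- The longitudinal recursion is the transition operator of a birth-and-death chain absorbed at the ends, with edge conductances $\cos\theta_l/\sigma_l$.
- Let $\psi_l\ge\cos(\theta/2)>0$ be the inner product of node $l$ with the midpoint of the arc. The fixed point equation shows that $\psi$ is a stationary solution of the transverse recursion. Dividing by $\psi_l$ gives another such chain, with conductances $\psi_{l-1}\psi_l/\sigma_l$.

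In both chains the resistances are comparable to $\sigma_l$, and the probabilities of moving are bounded below. The expected number of visits to site $k$, from any starting point, is at most its total conductance times its effective resistance to the ends [17, Chapter 2]. By unimodality this is at most
$$C\sigma_k^{-1}\min\Big\{\sum_{l\le k}\sigma_l,\ \sum_{l>k}\sigma_l\Big\}\le C\ell.$$
So the absorption time $\tau'$ has mean at most $CL^4$ from every site, and therefore an exponential tail on that scale. The same holds on the tail of $\mathcal H'$, where the chain is the reference walk with upward steps from $T_0$ suppressed. Since $\delta L^4\to0$,
$$\mathbb E\Big(\sum_{k=1}^{\tau'}|z|^{-k}\Big)^2\le CL^8\qquad\text{for }|z|\ge1-\delta.\tag{10}$$
In particular, the block of $\mathsf A$ on the non-junction nodes has no eigenvalue in this region.

Eliminate these nodes from $z\xi=\mathsf A\xi$, and multiply the row of junction $i$ by $s_i$. This leaves an equation $\mathcal K(z)\xi=0$ for the junctions. For $|z|\ge1-\delta$, the zeros of $\det\mathcal K$ are the eigenvalues of $\mathsf A$, with multiplicities.

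We first compute $\mathcal K(1)$. Let $\xi_1$ be the variation of the node next to $i$ on the path to $j$. Stationary transverse solutions are combinations of the sine and cosine of the position along the arc. Stationary longitudinal solutions have increments proportional to $\sigma_l/\cos\theta_l$. Therefore
$$P_{x_i}\xi_1-\cos\theta_1\,\xi_i=\sigma_1\left[\frac{\xi_j^\parallel-\xi_i^\parallel}{\sum_l\sigma_l/\cos\theta_l}+\frac{\theta}{\sin\theta}(\xi_j^\perp-\cos\theta\,\xi_i^\perp)\right].$$
The sum in the denominator tends to one, and the tail contributes nothing. By (4), $\mathcal K(1)=-\delta(\mu(1)J+o(1))$.

For general $z$, the solution of a scalar chain at site $1$ is the expectation of $z^{-\tau'}$ times the boundary value at absorption. From site $1$, the reference walk reaches height $L/2$ before $0$ with probability $O(\rho^{-L/2})$. Below that height, the transition probabilities of the chain and the walk differ by $O(\rho^{-L/2})$. The two can thus be coupled to agree until absorption, except with probability $O(\rho^{-L/2})$.

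Now use the identity $1-z^{-\tau'}=(z-1)\sum_{k=1}^{\tau'}z^{-k}$, the bound (10), the Cauchy–Schwarz inequality, and $s_i\to\alpha+n_i$. Uniformly for $|z|\ge1-\delta$, we obtain
$$\mathcal K(z)=(z-1)\big(\mu(z)+o(1)\big)-\delta\big(\mu(1)J+o(1)\big).\tag{11}$$

**Step 4: the spectrum.** Choose $\nu\in(0,1)$ so that the non-zero eigenvalues of $J$ have real parts below $-2\nu$. Write $z=1+\delta\omega$, and consider the region $|z|\ge1-\nu\delta$.

If $|\omega|$ exceeds a large constant, the first term of (11) dominates. For bounded $\omega$, we have $\operatorname{Re}\omega\ge-\nu-o(1)$, and $\delta^{-1}\mathcal K$ converges uniformly to $\mu(1)(\omega I-J)$. Hence
$$\|\mathcal K(z)^{-1}\|\le C/\delta\qquad\text{if }|z|\ge1-\nu\delta\text{ and }|z-1|\ge\nu\delta/2.\tag{12}$$
By Rouché's theorem, $\det\mathcal K$ has exactly $m$ zeros with $|z-1|<\nu\delta/2$. The space $\mathcal Z$ accounts for all of them, at $z=1$. So $\mathsf A$ has spectral radius less than $1-\nu\delta$ on $\mathcal N$, which proves ii).

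Enlarge each rotor by the intermediate nodes of the paths that meet it. Then (G1) and (G2) hold. Eliminating these nodes reduces (G3) to the invertibility of the corresponding block of $\mathcal K(1)$. That follows from (11) and (G3) for $J$. This proves i).

**Step 5: the gain.** Eliminate the same nodes from $z\xi=\mathsf A\xi+\mathsf Bu$. Then $\xi_{y_1}=g(z)\xi_{y_0}+g'(z)u$, with $|g|\le C$. Only walks from site $1$ that reach $T_0$ before $0$ contribute to $g'$. This event has probability $O(\rho^{-T_0})=O(\delta^6)$. By (10), $|g'|\le CL^4\delta^3$.

On the circle $|z|=1-\nu\delta$, the bound (12) now gives
$$\|\mathsf C(zI-\mathsf A)^{-1}\mathsf B\|\le CL^4\delta^2.$$
By Proposition 1, $\mathsf B$ takes values in $\mathcal N$, so this function is holomorphic outside the circle. Cauchy's estimate yields $\|\mathsf C\mathsf A^k\mathsf B\|\le CL^4\delta^2(1-\nu\delta)^k$. The sum over $k$ is $O(L^4\delta)$, which proves iii). ∎

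### A.3 Proof of Lemma 3

The sequence $v_j$ decreases and $r_1<r_0$, so $r_j$ decreases by induction. Since $r_j\ge v_j/\rho$, the last recursion in (7) rules out a positive limit of $v_j$. Thus $v_j\to0$, and then $r_j\to0$. It follows that $v_{j+1}/v_j\to1$. Together with $v_j/\rho\le r_j\le1$, this gives $r_j^{1/j}\to1$.

Next we estimate the motion of one end of an edge. Let $y,y'$ be unit vectors at angle $\theta\le\bar\theta\le\pi/2$, with midpoint $o$ on the sphere. Let $y''$ be any unit vector, and let
$$Y=\alpha y+\beta y'+\beta'y'',\qquad\{\beta,\beta'\}=\{\beta_-,\beta_+\}.$$
If $\psi$ is the angle between $Y$ and $o$, we claim that
$$\|Y\|\sin(\bar\theta/2-\psi)\ge\beta\sin\bar\theta-\beta'\|P_yy''\|.\tag{13}$$

The left side equals $\Phi(Y)=\sin(\bar\theta/2)\,o^TY-\cos(\bar\theta/2)\|P_oY\|$, which is 1-Lipschitz in $Y$. Write $Y=Y_0+\beta'P_yy''$, where $Y_0=Dy+\beta P_yy'$ and $D=y^TY\ge\alpha-2\ge2\beta$. Since $\beta\sin\theta/D\le\tan(\theta/2)$, the vector $Y_0$ points into the arc from $y$ to $o$. With $\omega=(\bar\theta-\theta)/2$,
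$$\Phi(Y_0)=D\sin\omega+\beta\sin\theta\cos\omega\ge\beta\sin(\theta+2\omega)=\beta\sin\bar\theta.$$
This proves (13).

Let $2\le l\le T-1$ and $j=T-l$. Apply (13) with $\bar\theta=\bar\theta_l$ to both ends of the edge between $y_{l-1}$ and $y_l$.

- For $y_l$, the right side is at least $\beta_-r_j-\beta_+r_{j-1}=\beta_+v_j$. When $j=1$ this needs no information about $y_T$, because $r_0=1$. Also $\|Y\|\le\alpha+2$.
- For $y_{l-1}$, the right side is at least $\beta_+r_j-\beta_-r_{j+1}=-\beta_+v_{j+1}$. Also $\|Y\|\ge\alpha+2\cos\bar\theta_l\ge\alpha+2-2r_j^2$.

Let $\psi$ and $\psi'$ be the angles from $o$ to the updated $y_l$ and $y_{l-1}$. By (7),
$$\sin\Big(\psi'-\frac{\bar\theta_l}2\Big)\le\frac{\beta_+v_{j+1}}{\alpha+2-2r_j^2}<\frac{\beta_+v_j}{\alpha+2}\le\sin\Big(\frac{\bar\theta_l}2-\psi\Big).$$
Both $\psi$ and $\psi'$ are at most $\pi/4+\arctan(1/4)<\pi/2$, so the arguments of both sines lie in $[-\pi/2,\pi/2]$. Hence $\psi+\psi'<\bar\theta_l$, and the triangle inequality completes the proof. ∎
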